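# Private Follow-The-Regularized-Leader Without Auxiliary Learners or Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret guarantee of DP-FTRL, the differentially private online learning algorithm of Kairouz et al. Existing analyses introduce an auxiliary learner, bound its regret, and transfer that bound by a stability lemma. We give a direct proof with none of these steps. It slides the comparator part of the way toward the algorithm's own model and minimizes a quadratic in one variable. The proof holds with high probability, covers adaptive adversaries, unbounded domains and composite losses, and slightly improves the original bound.

## 1 Introduction

Differentially private follow-the-regularized-leader (DP-FTRL), due to Kairouz et al. [9], trains a model from noisy prefix sums of its gradients. Its main guarantee [9, Theorem 5.1] concerns $n$ convex, $L$-Lipschitz losses in dimension $p$. The algorithm is $(\varepsilon,\delta)$-differentially private, and with probability $1-\beta$ its regret against a model $\theta^*$ is

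$$O\left(L\|\theta^*\|\left(\frac1{\sqrt n}+\sqrt{\frac{p^{1/2}\ln^2(1/\delta)\ln(1/\beta)}{\varepsilon n}}\right)\right).\tag{1}$$

**Auxiliary learners and stability:** The proof in [9] feeds the same gradients to a noiseless copy of FTRL. It quotes a regret theorem for that copy [8, Theorem 5.2], quotes a stability lemma [11, Lemma 7] to keep the two learners close, and controls the noise by a union bound over the rounds. Related arguments for optimistic and delayed learning [6, 7, 13] choose other auxiliary learners but have the same shape. This raises a question: *can the guarantee be read off the update rule, with no second learner?*

**Sliding the comparator:** The usual direct argument compares $\theta^*$ with the current model $\theta_t$. It pays the *square* of the noise, which is too much for (1). We instead compare $\theta^*$ with the point a fraction $\gamma$ of the way from $\theta^*$ to $\theta_t$. The noise then enters multiplied by $\gamma$, while the available curvature also shrinks by a factor of about $\gamma$. Choosing $\gamma$ so that the damped noise is no larger than a gradient makes the cost *linear* in the noise.

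The regret proof is in Appendix C.1, and Appendix A discusses earlier work.

### 1.1 Problem Formulation

Let $\mathcal C\subseteq\mathbb R^p$ be nonempty, closed and convex, and let $\|\cdot\|$ be the Euclidean norm. We write $\lg$ for $\log_2$.

**Regret minimization:** In round $t\in[n]$ the algorithm outputs $\theta_t\in\mathcal C$. An adversary who has seen $\theta_1,\dots,\theta_t$ then chooses a record $d_t$. The regret on $D=(d_1,\dots,d_n)$ is

$$R_D(\theta^*)=\frac1n\sum_{t=1}^n\big(\ell(\theta_t;d_t)-\ell(\theta^*;d_t)\big).$$

For the regret bounds, each $\ell(\cdot;d)$ is convex with (sub)gradients of norm at most $L$, where $L>0$.

**Definition 1.1 (Differential privacy, as in [9]).** Two streams are neighbors if one is obtained from the other by replacing a record with a symbol $\bot$, whose gradient is zero. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$ for all neighbors $D,D'$, in either order, and all events $S$.

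### 1.2 Our Contributions

**Table 1.** Ways to bound the regret of FTRL when the prefix sum carries an error $b$. The last column is the cost of one round, multiplied by the regularization parameter $\lambda$. Rows two and three specialize arguments written for other problems.

| Argument | Auxiliary learner | Result needed for that learner | Stability lemma | Cost |
|---|---|---|---|---|
| Kairouz et al. [9] | noiseless FTRL | FTRL regret theorem | yes | $L^2+L\Vert b\Vert$ |
| Optimism [6, 13] | FTRL with modified hints | optimistic FTRL regret theorem | yes | $L^2/2+L\Vert b\Vert$ |
| Cheating regret [7] | FTRL that sees the current gradient | be-the-leader lemma | yes | $L^2+L\Vert b\Vert$ |
| Appendix C.1 | none | none | no | $L^2/2+L\Vert b\Vert$ |

**A direct regret proof:** We prove (1) for the unchanged algorithm, together with its explicit form [9, Theorem C.1] and its extension to composite losses [9, Corollary 5.2]. The only minimizer that appears in round $t$ is $\theta_t$, and its optimality is used once. The resulting deterministic inequality also follows from [6, Theorem 3]. What is new, to our knowledge, is its proof.

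**No union bound:** The regret depends only on the *average* size of the noise, which one use of Jensen's inequality controls. This replaces the factor $\sqrt{p\ln(n/\beta)}$ of [9] by $2\sqrt{p+\ln(1/\beta)}$.

We also include a short privacy proof, along standard lines, so that no step depends on a result of [9].

## 2 Errata for the Original Statements

Two details of [9] need adjusting. Neither changes (1).

First, the explicit bounds in [9, Theorem C.1 and Corollary 5.2] print the noise term with a factor $L\sigma$. It should be $L^2\sigma$, as the derivation there gives and as Appendix C.3 shows to be necessary.

Second, the noise scale $\sqrt{2\lceil\lg(n+1)\rceil\ln(1/\delta)}/\varepsilon$ of [9, Theorem 4.1] is too small at the top of the stated range $\varepsilon\le2\ln(1/\delta)$. Appendix B.2 gives an example. Our scale is at most $\sqrt2$ times larger on that range, and our regret bounds hold for both scales.

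## 3 Background

**Rényi differential privacy:** For $\alpha>1$, the Rényi divergence between densities $f$ and $f'$ is $\frac1{\alpha-1}\ln\int f^\alpha f'^{\,1-\alpha}$. An algorithm is $(\alpha,\rho)$-RDP if the divergence between its outputs on neighbors is at most $\rho$. Post-processing does not increase the divergence [12].

**Tree-based aggregation:** The mechanism of [3, 5] adds independent noise to the sum over each dyadic interval. It answers a prefix query by adding the noisy sums in the dyadic decomposition of the prefix. We write it with one noise vector per round, as in [15].

Let $t'$ be $t$ with its lowest nonzero binary digit cleared. Given vectors $\nabla_1,\nabla_2,\dots$, the mechanism outputs $s_0=0$ and

$$s_t=s_{t'}+\sum_{t'<i\le t}\nabla_i+z_t,\qquad z_t\sim\mathcal N(0,L^2\sigma^2I)\ \text{ independent}.\tag{2}$$

The blocks $(t',t],(t'',t'],\dots$ form the dyadic decomposition of $[1,t]$, so these are exactly the outputs of `GetSum` in [9]. Put

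$$h=\lceil\lg(n+1)\rceil,\qquad G_t=\sum_{i\le t}\nabla_i,\qquad b_t=s_t-G_t.$$

We use two facts.

- **(T1)** Unrolling (2) gives $b_t=z_t+z_{t'}+z_{t''}+\cdots$, however the $\nabla_i$ are chosen. Hence $b_t\sim\mathcal N(0,k_tL^2\sigma^2I)$, where $k_t\le h$ is the number of ones in the binary expansion of $t$.
- **(T2)** Each index lies in at most $h$ of the blocks $(t',t]$, $t\in[n]$. Indeed, there are $h$ possible lengths, and blocks of equal length are disjoint.

## 4 Private Follow-The-Regularized-Leader

**Algorithm 1 (DP-FTRL [9]).** The parameters are $\sigma,\lambda,L>0$. For $t=1,\dots,n$:

1. Output $\theta_t=\arg\min_{\theta\in\mathcal C}\ \langle s_{t-1},\theta\rangle+\frac\lambda2\|\theta\|^2$.
2. Let $\nabla_t$ be $\nabla_\theta\ell(\theta_t;d_t)$, clipped to norm at most $L$.
3. Compute $s_t$ by (2).

Finally, output $\theta_{n+1}$ by the rule in Line 1.

**Privacy analysis:** The next theorem needs no convexity. It remains true if Line 1 is replaced by any function of $s_1,\dots,s_{t-1}$, such as the momentum rule of [9]. The proof is in Appendix B.1.

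**Theorem 4.1 (Privacy guarantee).** *Algorithm 1 is $\big(\alpha,\frac{\alpha h}{2\sigma^2}\big)$-RDP for every $\alpha>1$. For $\varepsilon>0$ and $\delta\in(0,1)$, it is $(\varepsilon,\delta)$-differentially private when $\sigma=\sqrt{h(2\ln(1/\delta)+\varepsilon)}/\varepsilon$.*

## 5 Adversarial Regret for (Composite) Losses

The main theorem allows any closed convex $\mathcal C$, including $\mathbb R^p$. It is proved in Appendix C.1.

**Theorem 5.1 (Regret guarantee).** *Let $\beta\in(0,1)$ and $K=\frac12+2\sigma\sqrt{h(p+\ln(1/\beta))}$. Against any adaptive adversary, with probability at least $1-\beta$, Algorithm 1 satisfies*

$$R_D(\theta^*)\le\frac{L^2K}{\lambda}+\frac\lambda{2n}\big(\|\theta^*\|^2-\|\theta_1\|^2\big)\quad\text{for all }\theta^*\in\mathcal C.\tag{3}$$

*In particular, let $\mu>0$ and $\varepsilon\le2\ln(1/\delta)$. Take $\sigma$ as in Theorem 4.1, or smaller, and $\lambda=L\sqrt{2nK}/\mu$. Then on the same event every $\theta^*\in\mathcal C$ with $\|\theta^*\|\le\mu$ satisfies*

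$$R_D(\theta^*)\le L\mu\left(\frac1{\sqrt n}+\sqrt{\frac{8h\sqrt{(p+\ln(1/\beta))\ln(1/\delta)}}{\varepsilon n}}\right).\tag{4}$$

To recover (1), take $\mu=\|\theta^*\|$, $n\ge2$ and $\beta\le1/2$. The standing assumption $\delta\le1/n$ of [9, Section 3] gives $h=O(\ln(1/\delta))$. The numerator in (4) is therefore $O(p^{1/2}\ln^{3/2}(1/\delta)\ln^{1/2}(1/\beta))$, which is within the numerator of (1). Appendix C.2 also recovers the exact constant of [9, Theorem C.1].

**Extension to composite losses:** Let $r_1,\dots,r_n:\mathcal C\to[0,\infty)$ be convex, lower semicontinuous and independent of the data. The composite version of Algorithm 1 adds $\sum_{i<t}r_i(\theta)$ to the objective in Line 1.

**Corollary 5.2.** *The composite version satisfies Theorem 4.1. With probability at least $1-\beta$, it satisfies (3) with $\frac1n\sum_{t=1}^nr_t(\theta^*)$ added to the right side.*

## 6 Conclusion

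The regret of DP-FTRL follows from one inequality along the segment joining the comparator to the current model, and one Gaussian moment. We have not revisited the least-squares or multi-pass results of [9]. Two questions remain: i) Is there an equally direct proof of the least-squares bound? ii) Can sliding the comparator handle the momentum variant, for which [9] gives no regret bound?

## A Other Related Work

Tree aggregation of gradients goes back to Smith and Thakurta [14]. Agarwal and Singh [1] analyze it in expectation for linear losses. Asi et al. [2] analyze DP-FTRL for smooth realizable losses, again by comparison with noiseless iterates.

The closest result is that of Flaspohler et al. [6, Theorem 3], also presented in [13]. Reading the noise as a hint in their Huber-type bound for optimistic FTRL gives our Lemma C.1. Their proof tunes an auxiliary sequence of hints, and that tuning is the counterpart of our choice of $\gamma$.

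The shortest alternative we know is the cheating-regret decomposition from delayed learning (see [7]). It applies the be-the-leader lemma [10] to a learner that sees the current gradient, and then a stability bound. It uses the optimality conditions of two minimizers in each round, where we use one. Telescoping the minimum of the regularized objective is common to that argument, to [11], and to ours.

We claim no novelty for the privacy argument. It is the Gaussian calculation of [12], applied to the whole transcript. More general results on adaptive inputs appear in [4, 15], and our noise scale is the one in [4, Theorem 3.1]. Applying Jensen's inequality to an exponential moment is likewise a standard device.

## B Missing Details from Section 4

### B.1 Proof of Theorem 4.1

The outputs are functions of the transcript $s=(s_1,\dots,s_n)$, so it suffices to prove that $s$ is private. Let $f,f'$ be its densities on two neighbors that differ at index $j$.

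By (2), the conditional law of $s_t$ given its past is $\mathcal N(m_t,L^2\sigma^2I)$ under $f$ and $\mathcal N(m'_t,L^2\sigma^2I)$ under $f'$. Both means are functions of $s_1,\dots,s_{t-1}$. At a fixed $s$ the two runs use the same models, so their gradients differ only at $j$, and there by norm at most $L$. By (T2), $\sum_t\|m_t-m'_t\|^2\le hL^2$ for every $s$.

Put $\bar m_t=\alpha m_t+(1-\alpha)m_t'$. Completing the square gives

$$\alpha\|s_t-m_t\|^2+(1-\alpha)\|s_t-m'_t\|^2=\|s_t-\bar m_t\|^2-\alpha(\alpha-1)\|m_t-m'_t\|^2.$$

Hence $f^\alpha f'^{\,1-\alpha}\le e^{\alpha(\alpha-1)h/(2\sigma^2)}\bar f$, where $\bar f$ is the density of the process with conditional laws $\mathcal N(\bar m_t,L^2\sigma^2I)$. Integrating proves the RDP claim.

For the second claim take $\alpha=1+2\ln(1/\delta)/\varepsilon$, so that $\alpha h/(2\sigma^2)=\varepsilon/2$. Wherever $f>e^\varepsilon f'$,

$$f\le e^{-(\alpha-1)\varepsilon}f^\alpha f'^{\,1-\alpha}\le e^{-(\alpha-1)\varepsilon/2}\bar f=\delta\bar f.$$

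Thus $f\le e^\varepsilon f'+\delta\bar f$ everywhere. Integrating over an event finishes the proof. ∎

### B.2 The Noise Scale in Section 2

Take $n=p=L=\lambda=1$, $\mathcal C=\mathbb R$ and $\ell(\theta;d)=-\theta$. Let $\varepsilon=16$ and $\delta=e^{-8}$, for which [9] prescribes $\sigma=1/4$. Then $\theta_2\sim\mathcal N(1,1/16)$ on $d$ and $\theta_2\sim\mathcal N(0,1/16)$ on $\bot$. The event $\theta_2\ge3/2$ has probability above $0.022$ in the first case and below $10^{-9}$ in the second. But $e^{16}\cdot10^{-9}+e^{-8}<0.01$.

## C Missing Details from Section 5

### C.1 Proof of Theorem 5.1 and Corollary 5.2

**Lemma C.1.** *In every run of Algorithm 1, and for every $u\in\mathcal C$,*

$$\sum_{t=1}^n\langle\nabla_t,\theta_t-u\rangle\le\frac\lambda2\big(\|u\|^2-\|\theta_1\|^2\big)+\frac1\lambda\sum_{t=1}^n\Big(\frac{L^2}2+L\|b_{t-1}\|\Big).$$

*Proof.* Let $F_t(u)=\langle G_t,u\rangle+\frac\lambda2\|u\|^2$ and $M_t=\inf_{\mathcal C}F_t$. Fix $t$ and $u\in\mathcal C$, and write

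$$v=u-\theta_t,\qquad b=b_{t-1},\qquad\gamma=\frac L{L+\|b\|}\in(0,1].$$

The model $\theta_t$ minimizes $J=F_{t-1}+\langle b,\cdot\rangle$ over $\mathcal C$. So the affine function

$$a\mapsto J(\theta_t+av)-\tfrac\lambda2a^2\|v\|^2,\qquad a\in[0,1],\tag{5}$$

has nonnegative slope. Comparing $a=1$ with $a=1-\gamma$ gives

$$F_{t-1}(u)\ge F_{t-1}(u-\gamma v)-\gamma\langle b,v\rangle+\tfrac\lambda2\gamma(2-\gamma)\|v\|^2.$$

The point $u-\gamma v$ lies in $\mathcal C$, so $F_{t-1}(u-\gamma v)\ge M_{t-1}$. Also $\|\nabla_t-\gamma b\|\le L+\gamma\|b\|=(2-\gamma)L$. Adding $\langle\nabla_t,u-\theta_t\rangle=\langle\nabla_t,v\rangle$ to both sides, we obtain

$$\begin{aligned}
F_t(u)-\langle\nabla_t,\theta_t\rangle-M_{t-1}
&\ge(2-\gamma)\Big(\tfrac{\lambda\gamma}2\|v\|^2-L\|v\|\Big)\\
&\ge-\frac{(2-\gamma)L^2}{2\lambda\gamma}=-\frac1\lambda\Big(\frac{L^2}2+L\|b\|\Big).
\end{aligned}$$

Taking the infimum over $u$ gives $\langle\nabla_t,\theta_t\rangle\le M_t-M_{t-1}+\frac1\lambda\big(\frac{L^2}2+L\|b_{t-1}\|\big)$. Now sum over $t$, and use $M_0=\frac\lambda2\|\theta_1\|^2$ and $M_n\le F_n(u)$. ∎

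*Proof of Theorem 5.1.* The gradients have norm at most $L$, so clipping does not change them. By convexity, $\ell(\theta_t;d_t)-\ell(\theta^*;d_t)\le\langle\nabla_t,\theta_t-\theta^*\rangle$. In view of Lemma C.1, it remains to bound

$$A=\frac1n\sum_{t=0}^{n-1}\|b_t\|.$$

By (T1), $A$ depends only on the noise, and not on the adversary or on $\theta^*$. Put $\tau^2=hL^2\sigma^2$. We apply Jensen's inequality to $x\mapsto e^{x^2/(4\tau^2)}$, and then the formula $\mathbb E\,e^{c\chi^2_p}=(1-2c)^{-p/2}$ for $c<1/2$:

$$\mathbb E\,e^{A^2/(4\tau^2)}\le\frac1n\sum_{t=0}^{n-1}\mathbb E\,e^{\|b_t\|^2/(4\tau^2)}=\frac1n\sum_{t=0}^{n-1}\Big(1-\frac{k_t}{2h}\Big)^{-p/2}\le2^{p/2}\le e^p.$$

By Markov's inequality, $A\le2\tau\sqrt{p+\ln(1/\beta)}$ with probability at least $1-\beta$. This proves (3).

For the stated $\lambda$, the right side of (3) is at most $L\mu\sqrt{2K/n}$. Substituting $\sigma\le2\sqrt{h\ln(1/\delta)}/\varepsilon$ gives (4). ∎

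*Proof of Corollary 5.2.* Privacy is unaffected, since the models are still functions of the transcript. For the regret, add $\sum_{i\le t}r_i$ to $F_t$ in the proof of Lemma C.1. The function (5) is now convex, with nonnegative right derivative at $0$, so it is still nondecreasing. Since $r_t\ge0$, we have $F_t\ge F_{t-1}+\langle\nabla_t,\cdot\rangle$, which is the direction the proof needs. The only change in the conclusion is the term $\sum_tr_t(u)$ in $F_n(u)$. ∎

### C.2 Recovering the Original Constant

Theorem 5.1 does not need this subsection. We show that (3) and Corollary 5.2 also hold with $K=\frac12+\sigma\sqrt{p\lceil\lg n\rceil\ln(n/\beta)}$. This gives the explicit bounds of [9], corrected as in Section 2.

If $n=1$ then $A=0$, so let $n\ge2$ and $k=\lceil\lg n\rceil$. Each binary digit equals one for at most half of $0,\dots,n-1$, because clearing it is injective. Hence $\sum_{t<n}k_t\le nk/2$.

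Let $X$ be the average of the $n-1$ variables $\|b_t\|^2/(k_tL^2\sigma^2)\sim\chi^2_p$, for $1\le t<n$, and let $c=\frac{n-1}{2n}$. Cauchy–Schwarz gives $A^2\le kL^2\sigma^2\cdot cX$. Jensen's inequality gives $\mathbb E\,e^{cX}\le(1-2c)^{-p/2}=n^{p/2}$. So, with probability at least $1-\beta$,

$$A^2\le kL^2\sigma^2\Big(\frac p2\ln n+\ln\frac1\beta\Big)\le L^2\sigma^2\,pk\ln\frac n\beta.$$

### C.3 Tightness of Lemma C.1

Let $\mathcal C=\mathbb R^p$ and let the losses be linear. The adversary can compute $b_{t-1}=-\lambda\theta_t-G_{t-1}$, and so can choose $\nabla_t$ of norm $L$ with $\langle\nabla_t,b_{t-1}\rangle=-L\|b_{t-1}\|$. Since $2\sum_t\langle\nabla_t,G_{t-1}\rangle=\|G_n\|^2-nL^2$, Lemma C.1 then holds with equality at $u=-G_n/\lambda$. In particular, the noise contributes exactly $LA/\lambda$ to the regret, and this scales as $L^2\sigma/\lambda$.
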